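# Learning Character Strings via Local-Match Mastermind Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well a secret string $Q$ is protected if a comparison protocol reports only the score of its best *local* match with a guess. We assume that $Q$ has length $N$ over an alphabet of fixed size $K$, and we count expected guesses. Suppose that the strings are compared position by position, a match earns $1$, a mismatch costs $\mu\in\{2,3,\ldots,\infty\}$, and only the score of the best segment is revealed. We show that the optimal number of guesses for learning $Q$ is

$$\Theta\!\left(\frac{N}{\log N}+e^{-\kappa(\log_2 N)/\mu}\,\frac{N}{\log\log N}\right),\qquad \kappa=\frac{K}{2(K-1)}.$$

Thus, no constant penalty makes the game harder than ordinary Mastermind by more than a constant factor. Further protection begins at penalties of order $\log N/\log\log N$. When $\mu/\log N\to\infty$, the optimum is $(1+o(1))N\log_2K/\log_2\log_2N$. The same formula holds, and is attained deterministically, when the score is the length of a longest common substring and guesses have length at most $N$.

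## 1 Introduction

In *Mastermind*, one player hides a string $Q$ of length $N$ over an alphabet $\Sigma$ of size $K$, and the other submits guesses until he finds it. In the single-count version, a guess $V$ receives the score $b(Q,V)=|\{j: V[j]=Q[j]\}|$. Goodrich [7] observed that repeated privacy-preserving comparisons of genomic strings let an attacker play this game. He gave attacks for $b$ and for the longest-common-subsequence score.

Both of these scores are global. Genomic strings are also commonly compared by their best local match, and we consider two scores of this kind.

* The *segment score*, $s_\mu(Q,V)$. Give position $j$ weight $1$ if $V[j]=Q[j]$, and weight $-\mu$ otherwise. Then $s_\mu(Q,V)$ is the largest total weight of an interval of positions, possibly empty. Thus, $s_0=b$, and $s_\infty$ is the length of the longest run of correct characters.
* The *substring score*, $c(Q,V)$. This is the length of a longest common contiguous substring of $Q$ and $V$, which need not occupy the same positions in both.

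A local score ignores everything outside one segment, and it does not say where that segment is. It is therefore natural to ask how much it slows the attacker, and how the answer depends on the penalty.

### 1.1 Previous Related Work

For fixed $K$, single-count Mastermind takes $\Theta(N/\log N)$ guesses, by results of Erdős and Rényi [5] and Chvátal [2]. Martinsson and Su [14] determined the order for all $N$ and $K$. Hu *et al.* [8, 9] study recovery from edit distance and other global distances.

Segment scores are the ungapped local scores whose statistics were analyzed by Karlin and Altschul [13]. Jha *et al.* [11] give private protocols for local alignment. Edge and Coop [4] attack genealogy services that report shared segments, in part by surrounding a probe with characters chosen not to match, a device that we also use. Doerr and Winzen [3] and Afshani *et al.* [1] extract many bits per guess from a common-prefix score taken in a hidden order.

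Skiena and Sundaram [15] introduced reconstruction from yes/no substring tests. For binary strings, Iwama *et al.* [10] achieve $N+O(1)$ tests with high probability. The score $c$ simulates such tests, which gives a linear upper bound. We know of no earlier sublinear attack for either local score, and of no lower bound beyond the counting bound, $\Omega(N/\log N)$.

### 1.2 Attack Scenarios

Alice holds $Q$. The attacker, Bob, knows $N$, $\Sigma$ and the scoring rule. He chooses his guesses adaptively and may use randomness. Guesses are strings over $\Sigma$, of length exactly $N$ for segment scores and at most $N$ for substring scores. The game ends when Bob guesses $Q$.

Let $T_\mu(N)$ and $T_{\rm sub}(N)$ denote the least expected numbers of guesses that Bob can guarantee for every $Q$ under the two scores. We do not charge for computation.

Throughout, $K\ge2$ is fixed, $N$ is large, and $\mu$ is either an integer at least $2$ or $\infty$. The penalty may depend on $N$, and hidden constants depend only on $K$. We write $\log$ for $\log_2$ and put

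$$\Lambda=\log\log N,\qquad \kappa=\frac{K}{2(K-1)},\qquad \rho=e^{-\kappa(\log N)/\mu},$$

with $1/\infty=0$. Note that $1/2<\kappa\le1$.

### 1.3 Our Results

Under these conventions, we prove the following.

* For every $\mu$, we have $T_\mu(N)=\Theta(N/\log N+\rho N/\Lambda)$ (Theorems 1 and 3).
* If $\mu/\log N\to\infty$, then $T_\mu(N)=(1+o(1))N\log K/\Lambda$ (Theorems 1 and 2).
* We have $T_{\rm sub}(N)=(1+o(1))N\log K/\Lambda$, and a deterministic attack achieves this (Theorems 1 and 4).

The first result locates a threshold at $\mu^*=\kappa\log N/\ln\log N$. For $\mu\le\mu^*$, Bob needs only $\Theta(N/\log N)$ guesses. For $\mu=\lceil\alpha\mu^*\rceil$, with $\alpha>1$ fixed, he needs $\Theta(N/(\Lambda\log^{1/\alpha}N))$.

The threshold arises because two known stretches of length $z$ can carry the best segment across an unknown gap of length about $2\kappa z/\mu$. Inside that gap, the segment score behaves like the single count. Bridging gaps at every scale, Bob recovers $Q$ from a Cantor-like set of positions, which has density about $\rho$ when $\mu$ is near or above the threshold. Our lower bound shows that no strategy improves on the resulting cost by more than a constant factor.

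## 2 Reading Characters from Segment Scores

We first show how Bob can read a chosen part of $Q$, despite chance matches elsewhere. Let $H=\lceil\log^2N\rceil$. Call a guess $F$ *typical* if

* every interval of nonnegative weight has length less than $H$, and
* every interval, of any length $G$, has at most $(1-1/K)G+\sqrt G\log N$ mismatches.

**Lemma 1.** *A uniformly random $F$ is typical with probability $1-N^{-\omega(1)}$. The probability that some interval with a given left end has weight at least $x$ is at most $20(4/5)^x$.*

**Proof.** The weights of the positions are independent, and each weight $X$ satisfies $\mathbb E(5/4)^X\le\frac12(\frac54+\frac{16}{25})<0.95$. Hence, an interval of length $G$ has weight at least $x$ with probability at most $0.95^G(4/5)^x$. Union bounds give the second assertion and the first property of typical strings. Hoeffding's inequality and a union bound give the other property. ∎

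A *handle* at $j$ is a guess $U$ such that $U[j]=Q[j]$ and every optimal interval for $U$ contains $j$. If two guesses differ only at $j$ and have different scores, then the higher-scoring one is a handle at $j$.

**Lemma 2.** *From a handle at $j$, Bob can obtain a handle at either neighboring position with $K$ guesses.*

**Proof.** He tries every character at position $j+1$ of the handle $U$. It suffices to show that the correct character scores strictly more than the wrong ones.

If $U[j+1]$ is wrong, take an optimal interval $I$ for $U$. After the correction, the interval $I\cup\{j+1\}$ weighs more than $I$ did.

If $U[j+1]$ is correct, then every optimal interval contains $j+1$, since otherwise it could be extended. A wrong character there therefore lowers the score. Position $j-1$ is symmetric. ∎

**Lemma 3.** *After a preparation using $O(N/\log^2N)$ expected guesses, Bob can read any interval of length $w$, without error, using $O(w+\log^5N)$ guesses.*

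**Proof.** Partition the positions into cells of length $\Theta(\log^5N)$. By Lemma 2, it suffices to find a handle in every cell.

Suppose that $r$ cells have none. Bob guesses a fresh random string $F$, and a string $V$ obtained from $F$ by resampling those $r$ cells. If $V$ scores more than $F$, he considers changing $F$ into $V$ one position at a time. A binary search finds a change that raises the score, and hence a handle in a new cell.

Let $t$ be a median of $s_\mu(Q,F)$. By Lemma 1, with probability at least $1/4$ some interval of length less than $H$ has weight at least $t$. So $H$ random positions have a prefix of weight at least $t$ with probability at least $1/(4N)$. Placing one match in front, we see that $H+1$ random positions contain an interval of weight greater than $t$ with probability at least $1/(4KN)$.

The resampled cells contain $\Theta(r\log^3N)$ disjoint windows of length $H+1$, whose contents are independent of $F$. Therefore,

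$$\Pr[s_\mu(Q,F)\le t<s_\mu(Q,V)]=\Omega(r\log^3N/N).$$

Summing the expected waiting times over $r$ gives $O(N/\log^2N)$. The binary searches cost $O(N/\log^4N)$ in total. ∎

The attacks of Section 4 rely on events that fail with probability $N^{-\omega(1)}$ during the first $N^2$ guesses, and they make $O(N)$ expected guesses before any failure. If such an attack gets stuck, produces a wrong string, or reaches $N^2$ guesses, Bob reads all of $Q$ using Lemma 3. By Markov's inequality, failures and restarts add only $O(1)$ to the expected cost. We therefore count only the guesses made before a failure.

## 3 Lower Bounds for Local-Match Mastermind

**Theorem 1.** *Fix $K$. For a uniformly random $Q$, every strategy has an expected number of guesses at least*

* (a) *$(1-o(1))N\log K/\Lambda$, for substring scores;*
* (b) *$(1-o(1))N\log K/\Lambda$, for segment scores with an integer or infinite penalty satisfying $\mu/\log N\to\infty$;*
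* (c) *$\Omega(N/\log N+\rho N/\Lambda)$, for segment scores with any $\mu\in\{2,3,\ldots,\infty\}$.*

**Proof.** By fixing Bob's coins, we may assume that he is deterministic. Cut the positions into blocks of length $L$, the last possibly shorter. A *block interval* is a union of consecutive blocks, possibly empty. We treat segment scores first.

*Revealed positions.* For each guess, let $I$ be a block interval of maximum weight, $S$. Trimming an optimal interval to whole blocks removes at most $2L$ positions, so the response lies in $\{S,\ldots,S+2L\}$. For the purposes of the analysis, we declare the positions of $I$ *revealed*. An *island* is a maximal interval of revealed positions. At most $\lceil N/L\rceil$ guesses reveal something new, and after the winning guess there is one island, of size $N$.

Consider a guess that reveals $G\ge1$ new positions, $g$ of which are mismatches. Among the existing islands that meet or touch $I$, let $J$ be a largest. Let $y$ be its size, with $y=0$ if there is none. Let the others have sizes $x_i\le y$, with sum $x$. The merged island then has size $y+x+G$.

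The set $I\setminus J$ consists of at most a prefix and a suffix of $I$. Each has nonnegative weight, since deleting it would otherwise improve $I$. This set contains all the new positions and has size at most $G+x$, so

$$g\le(G+x)/\mu.\tag{1}$$

*A counting inequality.* For $0\le A<\ln K$, put

$$B=A-\ln\left(1-\frac{e^A-1}{K-1}\right),$$

so that $e^A+(K-1)e^{A-B}=K$. We allow $A$ to depend on $y$. Suppose that $\sum(AG-Bg)\ge\Psi$ in every completed game, where the sum is over the guesses that reveal something new. We claim that the fraction of strings that Bob finds within $T$ guesses is at most

$$(4L+2)^T\,N^{3\lceil N/L\rceil}\,e^{-\Psi}.\tag{2}$$

To see this, consider a random process that starts from a blank string and simulates Bob. For each guess $V$, it flips a fair coin. On heads, it picks two uniformly random endpoints, aborting unless they delimit a block interval. It computes $y$ from the positions already filled, and fills each blank position $j$ of the interval independently. The character $V[j]$ has probability $e^A/K$, and each other character has probability $e^{A-B}/K$.

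On either outcome of the coin, the process then computes the largest weight of a completely filled block interval. It adds a uniform element of $\{0,\ldots,2L\}$ and gives the result to Bob. When it has answered $N$, it outputs its string.

If Bob finds $Q$ within $T$ guesses, the process reproduces his game and outputs $Q$ with probability at least

$$(4L+2)^{-T}N^{-2\lceil N/L\rceil}K^{-N}e^{\Psi}.$$

These probabilities sum to at most $1$, which proves (2). Consequently, if $(N/L)\log N=o(\Psi)$, then the expected number of guesses is at least

$$(1-o(1))\,\Psi/\ln(4L+2).\tag{3}$$

*Part (a).* Here, let $I$ be a longest block interval whose content is a substring of $V$. The response lies between $|I|$ and $|I|+2L$. On heads, the process now also picks a position in $V$ and copies the interval from there. It computes $|I|$ from the filled block intervals as before. This gives (2) with $\Psi=N\ln K$. Taking $L=\lceil\Lambda\log N\rceil$ in (3) proves (a).

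*Part (b).* Take the same $L$ and any constant $A<\ln K$. Whenever a position is counted in $x$, its island at least doubles in size, so $\sum x\le N\log N$. By (1), $\sum g\le N(1+\log N)/\mu=o(N)$. We may therefore take $\Psi=(A-o(1))N$. Letting $A$ approach $\ln K$ proves (b).

*Part (c).* There are only $N+1$ possible responses, which gives $\Omega(N/\log N)$. So we may assume that $\rho\ge1/\log N$. Then $\mu\ge\log N/(2\Lambda)\ge10$. Put $\tau=1+3/\mu\le1.3$ and $q=1-\kappa\tau/\mu\ge0.87$, and define

$$u(z)=q^{\log z}/60,\qquad \varphi(z)=u(z)+6u(z)^2,\qquad f(z)=z\varphi(z),$$

with $f(0)=0$. The function $f$ is a positive combination of two powers of $z$ with exponents in $(0,1]$. Hence, $f$ is concave, $f''$ is nondecreasing, and $f'\le\varphi$.

Let the potential $\Phi$ be the sum of $f(|J'|)$ over all islands $J'$, and choose $A=\tau\varphi(\max(y,1))$. We show that each guess increases $\Phi$ by at most $AG-Bg$.

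For $z\ge1$, we have $\varphi(z)\le1.1u(z)$, so $A\le1/10$. The inequalities $e^A-1\le A+A^2$ and $-\ln(1-t)\le t+t^2$, the latter for $0\le t\le1/2$, give $B\le2\kappa A+3A^2\le2.3A$. Since $\mu\ge10$, it follows that

$$A-B/\mu\ge\varphi(\max(y,1)).\tag{4}$$

If $y=0$, the increase is $f(G)\le\varphi(1)G\le AG-Bg$, by (4) and (1).

Suppose, then, that $y\ge1$. Since $u(2y)=qu(y)$,

$$2\bigl(\varphi(y)-\varphi(2y)\bigr)=\frac{2\kappa\tau}{\mu}\bigl(\varphi(y)+6q\,u(y)^2\bigr)\ge\frac{2\kappa\tau}{\mu}\bigl(\varphi(y)+4\varphi(y)^2\bigr)\ge\frac{2\kappa A+3A^2}{\mu}\ge\frac B\mu.$$

The function $\psi(z)=f(z)+f(y)-f(y+z)$ is concave and vanishes at $0$. As $x_i\le y$, we get

$$\psi(x_i)\ge\frac{x_i}{y}\psi(y)=2x_i\bigl(\varphi(y)-\varphi(2y)\bigr)\ge\frac{Bx_i}{\mu}.$$

Concavity of $f$ also gives $f(y+x+G)-f(y)\le\varphi(y)G+\sum_i(f(y+x_i)-f(y))$. By (4) and (1), the increase in $\Phi$ is therefore at most

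$$\varphi(y)G-\sum_i\psi(x_i)\le AG-\frac B\mu(G+x)\le AG-Bg.$$

Thus, we may take $\Psi=f(N)\ge Nq^{\log N}/60$. Since $\log N/\mu^2\to0$, this is at least $(1-o(1))\rho N/60$. With $L=\lceil\log^3N\rceil$, bound (3) gives $\Omega(\rho N/\Lambda)$. ∎

## 4 The Mastermind Attack for Segment Queries

Bob first carries out the preparation of Lemma 3. Let $D=\lceil\log^8N\rceil$, and call an interval of length between $D/3$ and $D$ a *lane*.

### 4.1 The Large-Penalty Case

Suppose that $\mu\ge\log N/\Lambda^2$, and that Bob wants to learn a family of disjoint lanes of total length $M$. He guesses at random in many lanes at once, until one of them is lucky. He then lengthens that lane's lead without knowing which lane it is. A large lead lets him extract the lane's index at about $\Lambda$ bits per guess.

Set

$$\lambda=\lfloor\log N/\Lambda^3\rfloor,\qquad m=\lfloor\lambda/\Lambda^2\rfloor,\qquad n=\lfloor K^\lambda/\Lambda\rfloor.$$

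Bob reads the first $8H$ characters of every lane using Lemma 3, and then maintains a known prefix in each. A lane is *open* if at least $\lambda+m$ of its characters remain unknown.

To form a guess, Bob selects between $1$ and $n$ open lanes and an integer $d_i\in[0,m]$ for each. In lane $i$, he lays out the following parts, from left to right.

* The last $8H$ known positions hold a *guard* of wrong characters, followed by a *head* of $2H+d_i$ correct ones.
* The next $\lambda$ positions hold a *ticket*.
* The next $m$ positions hold a *booster*.

All other positions are taken from a random string $F$.

Let $e_i\ge0$ be the largest weight of a prefix of the stretch from booster $i$ to the next guard, or to the end of the string. Call $F$ *good* if it is typical and every $e_i\le\mu/2$. By Lemma 1, $F$ fails to be good with probability at most

$$\delta=N^{-\omega(1)}+20n(4/5)^{\mu/2}\le2^{-\Omega(\log N/\Lambda^2)}.$$

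Let $X_i$ be the number of characters that precede the first error in the ticket and booster of lane $i$. If there is no error, let $X_i=\lambda+m+e_i$. We claim that, for good $F$ and arbitrary tickets and boosters, the score is

$$\max_i\,(2H+d_i+X_i).\tag{5}$$

Indeed, deleting the guards cuts the string into pieces. No interval within a piece weighs more than $4H$, and each guard weighs at most $-10H$, so some optimal interval lies within one piece. If it missed the head, it would weigh at most $\lambda+m+H<2H$, which is less than a head alone. It therefore starts at the beginning of a head. Passing an error in the ticket or booster loses $\mu$ and regains at most $\lambda+m+e_i\le\mu$. This proves (5).

While there are at least $n$ open lanes, Bob selects $n$ of them, numbers them from $0$, and performs the following *trial*.

1. Draw a fresh $F$, take the tickets and boosters from it, and guess with every $d_i=0$. If the score is below $2H+\lambda$, end the trial.
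2. For $t=1,\ldots,m$, try each character at position $t$ of all the boosters simultaneously. Keep one that gives a score of at least $2H+\lambda+t$. Let $S$ be the score of the last guess kept.
3. Write the lane numbers in base $m+1$. For each digit position, guess with $d_i$ equal to that digit of $i$. Read the scores, minus $S$, as the digits of a lane number $w$.
4. Make $\lceil\Lambda^3\rceil$ guesses that select only lane $w$, with $d_w=0$, the same ticket, and a fresh $F$ each time. If they all score at least $2H+\lambda$, append the ticket to the known prefix of lane $w$.

Bob abandons the trial if any step cannot be carried out.

A correct ticket always passes Step 4. By (5), a wrong one passes with probability at most $\delta^{\Lambda^3}=N^{-\omega(1)}$. This is a failure of the kind allowed for in Section 2.

Suppose that the string $F$ of Step 1 is good and that exactly one ticket, in lane $w$, is correct. Every other lane has $X_i<\lambda$, so Step 2 finds the correct booster for lane $w$, and $S=2H+\lambda+m+e_w$. In Step 3, every other lane contributes less than $2H+m+\lambda\le S$ to (5). The scores are thus exactly $S+d_w$, and the trial succeeds.

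The tickets are correct independently, each with probability $K^{-\lambda}$, and $\delta=o(1/\Lambda)$. Whatever has happened earlier, a trial therefore succeeds with probability at least $(1-o(1))/\Lambda$, and it gets past Step 1 with probability at most $(1+o(1))/\Lambda$. Steps 2–4 use at most

$$Km+\left\lceil\frac{\log n}{\log(m+1)}\right\rceil+\lceil\Lambda^3\rceil=(1+o(1))\frac{\lambda\log K}{\Lambda}$$

guesses. So a trial has expected cost at most $(1+o(1))\lambda\log K/\Lambda^2$. There are at most $M/\lambda$ successes, so the expected number of trials is at most $(1+o(1))M\Lambda/\lambda$.

When fewer than $n=N^{o(1)}$ lanes are open, Bob reads the remainder using Lemma 3. The initial and final reading together cost $O(nD+(N/D)\log^5N)$. His expected total is therefore at most

$$(1+o(1))\,M\log K/\Lambda+O(N/\log^2N).\tag{6}$$

Partitioning the whole string into lanes yields the following.

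**Theorem 2.** *For fixed $K$ and $\mu\ge\log N/\Lambda^2$, including $\mu=\infty$, Bob can discover any $Q$ with at most $(1+o(1))N\log K/\Lambda$ expected segment-score guesses.*

### 4.2 The General Case

If $\mu>\log N$, then $\rho\ge1/e$, and Theorem 2 already matches Theorem 1(c). Suppose, then, that $2\le\mu\le\log N$. Put

$$\gamma=\left(1-\frac1{\log N}\right)\frac\kappa\mu\le\frac12,\qquad \ell_0=N,\qquad \ell_{j+1}=\left\lceil\frac{\ell_j}{2+2\gamma}\right\rceil.$$

The whole string is the one interval at level $0$. An interval at level $j$ has length $\ell_j$. We split it into two *flanks* of length $\ell_{j+1}$, which are intervals at level $j+1$, and a *gap* between them. We stop at the first level $k$ with $\ell_k\le D$, so the intervals at this level are lanes.

We have $\frac12\log N\le k\le\log N$. The lengths decrease geometrically, so rounding changes them by a factor of $1+O(1/D)$ overall. Thus, level $j$ covers a fraction

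$$\sigma_j=2^j\ell_j/N=(1+o(1))(1+\gamma)^{-j}$$

of the string. Bob learns the lanes and then fills in the gaps, from the smallest to the largest.

*The lanes.* If $\mu\ge\log N/\Lambda^2$, then $\gamma\le\Lambda^2/\log N$, and the last formula gives $k=\log N-O(\Lambda^2)$. Hence, $k\ln(1+\gamma)=\kappa\log N/\mu-o(1)$, and so $\sigma_k=(1+o(1))\rho$. By (6), the lanes cost $O(\rho N/\Lambda+N/\log^2N)$.

If $\mu<\log N/\Lambda^2$, then $\gamma k=\Omega(\Lambda^2)$, so $\sigma_k\le1/\log N$. In this case, Lemma 3 reads the lanes with $O(N/\log N)$ guesses.

*One gap.* Bob draws a single random string $F$ for all the gaps, and we regard an atypical $F$ as a failure. Consider an interval $J$ whose flanks, of length $z\ge D/3$, are known. The length $G$ of its gap satisfies $2\gamma z-3\le G\le2\gamma z$, and hence $\sqrt z\le G\le z$.

Bob chooses a window of at most $\sqrt z$ positions in the gap. He guesses correctly on both flanks, arbitrarily in the window, and according to $F$ everywhere else. Since $1-1/K=1/(2\kappa)$, the total penalty inside $J$ is at most

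$$\mu\left(\frac G{2\kappa}+\sqrt G\log N+\sqrt z\right)\le\left(1-\frac1{\log N}\right)z+2\sqrt z\log^2N\le z.$$

Every prefix and every suffix of $J$ therefore has nonnegative weight. So any interval that meets $J$ can be enlarged to contain $J$ without loss. Moreover, $J$ weighs at least $z$, whereas an interval disjoint from $J$ weighs less than $H$. It follows that the score is

$$C+(\mu+1)\cdot(\text{number of matches in the window}),$$

where $C$ does not depend on the contents of the window.

Bob finds $C$ by trying the $K$ constant words in the window, whose match counts add up to its length. He can then play single-count Mastermind there. For fixed $K$, a string of length $w\ge2$ can be determined with $O(w/\log w)$ single-count guesses [2]. Covering the gap with $O(G/\sqrt z)$ windows, he learns it with $O(G/\log z)$ guesses.

*All gaps.* We have $\log\ell_{j+1}\ge\max(\Lambda,k-j)$, and the gaps at levels $j$ and beyond have total length at most $\sigma_jN$. Every level lies in one of three ranges.

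* Levels $j\le k/2$ cost $O(1/k)$ per character, and so $O(N/\log N)$ in total.
* Levels $k/2<j<k-1/\gamma$ cost $O(\gamma)$ per character. Their total is $O(\gamma(1+\gamma)^{-k/2}N)=O(N/\log N)$, because $(1+\gamma)^{k/2}\ge\gamma k/2$.
* Levels $j\ge k-1/\gamma$ contain $O(\sigma_kN)$ characters and cost $O(\sigma_kN/\Lambda)$.

Since $\sigma_k=O(\rho+1/\log N)$, we have shown the following.

**Theorem 3.** *For fixed $K$ and every $\mu\in\{2,3,\ldots,\infty\}$, Bob can discover any $Q$ with $O(N/\log N+\rho N/\Lambda)$ expected segment-score guesses.*

## 5 The Mastermind Attack for Substring Queries

With substring scores, Bob can place many candidate continuations of a known substring in one guess. The difficulty is that a repeat in $Q$ may produce a match in the wrong place.

Call a word $C$ *branching* if $Ca$ is a substring of $Q$ for two different characters $a$, or if $aC$ is. Long branching words are rare. The proof adapts a charging argument of Kärkkäinen *et al.* [12].

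**Lemma 4.** *There are at most $2N\log N/r$ branching words of length $r$.*

**Proof.** Call $(i,t)$ a *halving pair* if $Q[i..i+t]$ has at most half as many occurrences in $Q$ as $Q[i..i+t-1]$. Each $i$ is the first entry of at most $\log N$ such pairs.

For each $C$ that branches to the right, fix occurrences of $Ca$ and $Ca'$, with $a\ne a'$. For $1\le t\le r$, one of these two characters follows at most half the occurrences of the length-$t$ suffix of $C$. The corresponding fixed occurrence gives a halving pair $(i,t)$. This pair determines $C$, as the $r$ characters before position $i+t$. So at most $N\log N/r$ words branch to the right. The left side is symmetric. ∎

Bob can *test* whether a word is a substring of $Q$ by guessing it. Words longer than $N$ need no test. With $K$ tests, he can extend a known substring by one character, or learn that it has no extension. We call this a *slow step*.

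He begins by finding a short word $Z$ that is absent from $Q$. Name two characters $0$ and $1$, and consider the words $0^H1x$ with $x\in\{0,1\}^{\lceil\log N\rceil}$. Occurrences of $0^H1$ are disjoint, so at most $N/H$ of these words occur in $Q$. Thus, $O(N/\log^2N)$ tests find $Z$.

For this section, set

$$m=\left\lfloor\frac{\log N}{4\log K}\right\rfloor,\qquad h=\lceil\log^3N\rceil,\qquad \ell=\lceil\log^{10}N\rceil.$$

In Phase 1, Bob extends a known substring $W$, initially empty, to the right. The phase stops as soon as a slow step finds no extension. He uses slow steps until $|W|\ge\ell+h$, and afterwards appends *chunks* of $h$ characters.

*Copying.* To start a chunk, Bob forms the trie of the length-$h$ substrings of $W$. He finds a node $Y$ such that $WY$ is a substring of $Q$ and no child of $Y$ has this property.

This takes $O(\log N)$ tests by centroid search, as in Fici *et al.* [6]. Bob tests the deepest node whose subtree holds more than half of the remaining nodes. If it fails, he discards its subtree. Otherwise, he tests its children, and either stops or moves to the subtree of one that passes. Each round that does not stop at least halves the tree.

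Bob appends $Y$. If $|Y|<h$, we call the chunk *new*, because no valid completion of it is a substring of the previous $W$. He completes a new chunk by fast steps, discarding any surplus characters.

*Fast steps.* Call the last $\ell$ characters of $W$ the *anchor*. For $0\le j\le m$, let $W_j$ consist of the last $\ell+j$ characters of $W$, preceded by a character different from the one that precedes them in $W$. For a function $d:\Sigma^m\to\{0,\ldots,m\}$, define the concatenation

$$V_d=\Bigl(\prod_{u,v\in\Sigma^m}Z\,W_{d(u)}\,u\,v\Bigr)Z.$$

Its length is $O(\ell\sqrt N)$, which is at most $N$.

Bob numbers the words $u\in\Sigma^m$ in base $m+1$. He guesses $V_d$ for $d\equiv0$, and for each of the $\lceil m\log K/\log(m+1)\rceil$ functions that give one digit of $u$. He reads the differences from the first score as the digits of a word $u$, and appends $u$ if $Wu$ passes a test. If the digits are invalid or the test fails, he makes $m$ slow steps instead.

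Let $W^*$ be the string at the end of the phase. It has no right extension, so its only occurrence in $Q$ is as a suffix. For the analysis, we locate each earlier $W$ as a prefix of this occurrence.

The *core* of a fast step is its anchor with $h$ characters removed from each end. Its *windows* are the $4h+1$ intervals obtained by shifting the core by at most $2h$. The step is *safe* if at least $h$ characters of $Q$ follow $W$ and no window spells a branching word.

*Safe steps succeed.* In a safe step, every occurrence of the core agrees with ours for $2h$ positions on each side, as far as it stays within $Q$. Otherwise, the first disagreement would make a window branching.

The score of $V_d$ is at least $\ell$. A longest common substring cannot contain $Z$, so it lies within one word $ZW_{d(u)}uvZ$. That word has length at most $\ell+h$. The common substring thus contains the core and extends at most $2h$ beyond it on each side. Hence, it also matches at our occurrence, and we may compute the score there.

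Let $u^*v^*$ be the $2m$ characters that follow $W$, and let $e$ be the length of the longest common prefix of $Z$ with the characters after them. Pairs with $u\ne u^*$ match fewer than $\ell+2m$ characters. Among the other pairs, $(u^*,v^*)$ is best. Therefore,

$$c(Q,V_d)=\ell+2m+e+d(u^*),$$

and Bob decodes $u^*$.

*Few steps are unsafe.* Distinct fast steps have distinct values of $|W|$, so only $O(h)$ of them are too close to the end of $Q$. We set these aside.

Call a step *fresh* if its anchor, with $3h$ characters removed from each end, contains a new chunk. All its windows then contain that chunk. Divide $W^*$ into stretches of length at most $\ell/2$, using $O(N/\ell)$ stretches. The first fast step in a stretch belongs to a new chunk, so every step at least $4h$ positions later in that stretch is fresh. Thus, only $O(Nh/\ell)$ steps are not fresh.

A window that contains a new chunk starts fewer than $h$ positions after the first occurrence of its word in $W^*$. Otherwise, the chunk would already have occurred in $W$ when it was begun. So each branching word accounts for at most $h$ such windows, and each window belongs to at most $4h+1$ steps. By Lemma 4, the number of unsafe fresh steps is

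$$O(h^2N\log N/\ell)=O(N/\log^3N).$$

Each unsafe step causes $O(\log N)$ extra tests. Hence, all slow steps together cost $O(N/\log^2N)$, as do the $O(N/h)$ trie searches.

Phase 2 is the mirror image of Phase 1, starting from $W^*$. It produces a prefix of $Q$ that ends with $W^*$, which must be $Q$ itself. The two phases make at most $(N/h+2)(h/m+1)=(1+o(1))N/m$ fast steps. Apart from its slow steps, each uses at most $m\log K/\log(m+1)+3$ guesses. Since $\log(m+1)=(1+o(1))\Lambda$, we obtain the following.

**Theorem 4.** *For fixed $K$, Bob can deterministically discover any $Q$ with at most $(1+o(1))N\log K/\Lambda$ substring-score guesses, each a string over $\Sigma$ of length at most $N$.*

## 6 Discussion and Future Directions

For the scores studied here, reporting only the best local match gains Alice a factor of at most $O(\log N/\log\log N)$ over the single count. With a constant mismatch penalty, she gains at most a constant factor.

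These results are asymptotic. Our parameters are not tuned for strings as short as mitochondrial DNA, and we report no experiments. The segment-score lower bounds also use the assumption that a finite $\mu$ is an integer, to limit the number of responses between $S$ and $S+2L$.

Three questions remain open. The first is the leading constant of $T_\mu(N)$ when $\mu=\Theta(\log N)$. The second is whether Theorems 2 and 3 can be matched deterministically. The third concerns scores that allow both shifts and finite penalties, such as Smith–Waterman scores. Our bridging attack needs to address positions of $Q$ directly, and we do not know whether the threshold survives when Bob cannot do so.
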